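# Exact Limits of Integral-based Importance Inference for Partially Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral-based knockoffs (IKO) measure the importance of a nonlinear variable in a partially linear model (PLM) by the $L^1$ norm of its component. Their guarantees certify only that this norm is nonzero. We determine the smallest margin with which any procedure can certify, under false discovery rate (FDR) control, that importance exceeds a threshold $t$. The setting is a sparse PLM with independent uniform covariates, standard Gaussian noise and Sobolev components of integer order $\beta\ge2$, under explicit growth conditions on sparsity and dimension. For every $t$ between zero and a small constant, we find the order of the margin, including its logarithmic factors. When $t\to0$ more slowly than $r_n=\{(2\beta+1)/(n\log n)\}^{\beta/(2\beta+1)}$, the margin is $(1+o(1))B_\beta r_n$, where $B_\beta$ is a variational constant. The same constant gives the exact minimax risk for estimating the $L^1$ norm of a component and the exact resolution for ranking two components.

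## Introduction

A PLM combines linear effects with smooth additive ones:

$$y=\mu+\mathbf z^\top\mathbf b+\sum_{j=1}^pf_j(x_j)+\varepsilon,\qquad \mathbf z\in\mathbb R^q.\tag{1}$$

Knockoffs select variables with FDR control in linear models (Barber and Candès 2015), under a known covariate law (Candès et al. 2018) and in additive models (Dai, Lyu, and Li 2023). For (1), Wang et al. (2026) proposed IKO, which scores $x_j$ by an estimate of $\Pi_j=\|f_j\|_1$. Their power theorem requires each nonzero $\Pi_j$ to exceed a diverging multiple of
$$\eta=n^{-\beta/(2\beta+1)}+\sqrt{(\log p)/n}.$$

An importance measure should also tell us which effects are large, and which of two effects is larger. We therefore ask how far such guarantees can be strengthened when the null hypothesis $\Pi_j=0$ is replaced by $\Pi_j\le t$.

The closest results concern Gaussian white noise and sequence models. At $t=0$, selection boundaries for $L^2$ separation are known and lie below $\eta$ (Ingster and Stepanova 2014; Butucea and Stepanova 2017). Lepski, Nemirovski, and Spokoiny (1999) estimated $\|f\|_1$ at the rate $(n\log n)^{-\beta/(2\beta+1)}$, and Han, Jiao, and Mukherjee (2020) proved this order optimal over Besov classes. Cai and Low (2011) found an exact constant for the $\ell_1$ norm of bounded normal means. Kania et al. (2025) determined the margin for testing $\|f\|_1\le t$ at a fixed level, up to logarithmic factors. Canonne et al. (2022) treated the analogous question for discrete distributions. To our knowledge, neither the logarithmic factor at intermediate $t$ nor an exact constant over a smoothness class was known.

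The **main difficulty** is that smoothness couples neighbouring values of $f$, so the constant does not come from a scalar approximation problem. A lower bound glues together independent pieces that vanish at their endpoints. An estimator must handle pieces with arbitrarily large boundary values. We close this gap by averaging over block lengths and applying Hardy's inequality. The contributions, under Assumptions 1 and 2 below, are:

i) *The margin at all small thresholds.* An explicit procedure and a lower bound for all procedures match up to constants (Theorem 1).

ii) *The exact constant.* We identify the asymptotic margin for $r_n\ll t\ll1$, and the exact limits for estimating and ranking importance (Theorem 2 and Corollary 1).

Several tools are borrowed. Trigonometric approximation of $|x|$, and its duality with pairs of priors, follow Lepski, Nemirovski, and Spokoiny (1999). Deconvoluting kernels and priors with matching characteristic functions come from deconvolution theory (Stefanski and Carroll 1990; Fan 1991). Bounding an $L^1$ importance from below through the sign of a fit appears in Zhang and Janson (2020).

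## Preliminaries

We observe $n$ independent copies of (1). Fix an integer $\beta\ge2$, write $J(f)=\int(f^{(\beta)})^2$, and let
$$\mathcal W=\Big\{f\in H^\beta[0,1]:\ \int f=0,\ \|f\|_\infty\le1,\ J(f)\le1\Big\}.$$
The parameter set $\Theta$ allows any $\mu$, any $\|\mathbf b\|_\infty\le1$ and any $f_j\in\mathcal W$, with at most $s$ nonzero $b_k$ and at most $s$ nonzero $f_j$.

Fix $\tau\in(0,1/4)$. Constants $c,C$ depend only on $\beta$ and $\tau$, and $C_\delta$ may also depend on a fixed $\delta\in(0,1/10]$. Throughout, $n$ is sufficiently large.

Functions in $\mathcal W$ are $C$-Lipschitz. Let $P$ be the $L^2$ projection onto piecewise polynomials of degree below $\beta$ on cells of length $h$. We use the standard bounds $\|f-Pf\|_2^2\le Ch^{2\beta}J(f)$ and, on a cell of unit length, $\|f-Pf\|_\infty^2\le CJ(f)$.

### Selection above a threshold

Let $\mathcal S_t=\{j:\Pi_j>t\}$. For a selected set $\hat{\mathcal S}$, define
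$$\mathrm{FDR}_t=\mathbf E\frac{|\hat{\mathcal S}\setminus\mathcal S_t|}{|\hat{\mathcal S}|\vee1},\qquad \mathrm{Power}_{t+\rho}=\mathbf E\frac{|\hat{\mathcal S}\cap\mathcal S_{t+\rho}|}{|\mathcal S_{t+\rho}|}.$$
The *minimax margin* $\rho^*(t)$ is the infimum of the $\rho\ge0$ for which some rule has $\mathrm{FDR}_t\le\tau$ on $\Theta$ and $\mathrm{Power}_{t+\rho}\ge1-\tau$ whenever $\mathcal S_{t+\rho}\ne\emptyset$. Rules may be randomized, so all knockoff procedures are included.

### Matched pairs

Let $H_0^\beta$ consist of the functions in $H^\beta[0,1]$ whose derivatives of order below $\beta$ vanish at both endpoints. A *matched pair* consists of two probability laws on a common finite-dimensional subspace of $H_0^\beta$, with finite second moments, such that
$$\mathbf E_0e^{i\langle u,f\rangle}=\mathbf E_1e^{i\langle u,f\rangle}\quad\text{whenever }\|u\|_2\le1.$$
Their second moments then agree. Taking the supremum over matched pairs with $\mathbf E_0J(f)>0$, put
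$$B_\beta=\sup\frac{\mathbf E_1\|f\|_1-\mathbf E_0\|f\|_1}{\{\mathbf E_0J(f)\}^{1/(4\beta+2)}},\qquad r_n=\Big(\frac{2\beta+1}{n\log n}\Big)^{\beta/(2\beta+1)}.\tag{2}$$

## Importance Inference for PLM

### Residuals

Reserve two folds of size $\lceil\delta n\rceil$. On the first, regress $y$ on each covariate separately, using a histogram with $\lceil n^{1/3}\rceil$ bins. Subtract from each fit its integral. Set the fit to zero if its sup norm is at most $e_n=C_\delta\sqrt s\,n^{-1/4}$.

On the second fold, estimate the intercept by the mean residual. On the remaining *main sample*, the response $r$ for variable $j$ is $y$ minus this intercept and all fits except the one for $x_j$.

### Deconvolved sign statistics

Put $c_0=1/(5\beta^2)$. Let $k\ge0$ be a smooth even characteristic function supported in $[-c_0,c_0]$, such as the normalized self-convolution of an even bump. Define
$$g_v(y)=\frac2\pi\int_0^\infty\frac{\sin(\omega y)}{\omega}\,k(\omega)e^{v\omega^2/2}\,d\omega,\qquad G=g_0.$$
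The function $G$ is a smoothed sign, and $g_v$ undoes the effect of Gaussian noise of variance $v$ on it.

Divide the range of $x=x_j$ into $D$ equal cells. In each cell take the first $2m$ main observations, where $m=\lfloor n/(4D)\rfloor$, and split them into two batches. If a cell has too few observations, set the statistic to zero.

Let $K$ be the kernel of $P$ relative to the uniform probability on the cell, so $|K|\le\beta^2$. For a scale $\lambda>0$, compute from the first batch of the cell containing $x$
$$\hat f(x)=\frac1m\sum_ir_iK(x,x_i),\qquad v(x)=\frac{\lambda^2}{m^2}\sum_iK(x,x_i)^2.$$
Summing over all second batches, define
$$\hat\Pi_j=\frac1{Dm}\sum_ir_i\,g_{v(x_i)}\big(\lambda\hat f(x_i)\big).\tag{3}$$

### Thresholds

For $t\ge0$ and $\ell\ge1$, put
$$u=\max\{t\wedge r_n,\sqrt{\ell/n}\},\qquad L=\log\frac{enu^2}{\ell},\qquad\psi(t,\ell)=\Big(\frac u{\sqrt{nL}}\Big)^{2\beta/(4\beta+1)}.\tag{4}$$
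Variable $j$ passes $\mathrm{Test}(t,\ell)$ if $\hat\Pi_j>t+C_*u$, with $D=\lceil\psi^{-1/\beta}\rceil$ and $\lambda^2=nL/D$. Here $C_*$ is a sufficiently large constant.

**Algorithm 1.**

1. Form the residuals with $\delta=1/10$.
2. Screen the variables with $\mathrm{Test}(0,\log(ep))$.
3. Select the survivors that pass $\mathrm{Test}(t,\log(es))$.

## Theoretical Analysis

The proofs follow the references.

**Assumption 1 (Design and noise).** *The covariates are independent and uniform on $[0,1]$, and $\varepsilon\sim N(0,1)$ is independent of them.*

**Assumption 2 (Dimensions).** *$1\le s\le\min(p,n^{1/10})$ and $\log(p+q)\le n^{1/(2\beta+2)}$.*

### Margin analysis

**Theorem 1 (Order of the margin).** *Under Assumptions 1 and 2, there is $t_0=t_0(\beta)>0$ such that, uniformly over $0\le t\le t_0$ and with $\bar t=t\wedge r_n$,*
$$\rho^*(t)\asymp\left\{\frac{\sqrt{\log(ep)}}n+\frac{\bar t}{\sqrt{n\log\big(e+n\bar t^{\,2}/\log(es)\big)}}\right\}^{2\beta/(4\beta+1)}.$$
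*Algorithm 1 attains this order. Its probability of making any false selection is at most $\tau$.*

**Remark 1.** Under Assumption 2, $\eta\asymp n^{-\beta/(2\beta+1)}$. At $t=0$ the margin is polynomially smaller than $\eta$, as the white noise theory predicts. For $r_n\le t\le t_0$, the largest possible improvement on $\eta$ is a factor of order $(\log n)^{\beta/(2\beta+1)}$.

### Exact constant

**Theorem 2 (Exact margin).** *We have $0<B_\beta<\infty$. Under Assumptions 1 and 2, if $t_n\to0$ and $t_n/r_n\to\infty$, then*
$$\rho^*(t_n)=(1+o(1))B_\beta r_n.$$

**Corollary 1 (Estimation and ranking).** *Under Assumptions 1 and 2,*
$$\inf_{\hat T}\sup_\Theta\big\{\mathbf E(\hat T-\|f_1\|_1)^2\big\}^{1/2}=(1+o(1))\frac{B_\beta}2r_n.$$
*If $s\ge2$, the smallest separation $|\Pi_1-\Pi_2|$ at which the larger of the two can be identified with worst-case error probability at most $\tau$ is $(1+o(1))B_\beta r_n$.*

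**Remark 2.** The constant does not depend on $\tau$, $p$, $q$ or $s$. With $p=s=1$ and $q=0$, Corollary 1 gives the exact risk for the centred, random-design Sobolev version of the $L^1$ problem of Lepski, Nemirovski, and Spokoiny.

**Remark 3.** We have no closed form for $B_\beta$. The rule attaining it adds to (3) a correction obtained from the Hahn–Banach theorem, so that rule is not explicit.

## Conclusion

Under the stated assumptions, we determined how finely the importance score of IKO can be resolved by any method. The order is now known at all thresholds up to $t_0$, and the constant is known for $r_n\ll t\ll1$. Evaluating $B_\beta$ and treating dependent covariates remain open.

## Supplementary Material

### A. The statistic

**Lemma 1.** *Let $Z\sim N(0,1)$.*

*(a) $\mathbf Eg_v(y+\sqrt vZ)=G(y)$ and $|g_v(y)-\operatorname{sgn}y|\le Ce^{c_0^2v}(1+|y|)^{-2}$.*

*(b) $|G|\le1$, $G(y)^2\le CyG(y)$ and $yG(y)\ge c\min(y^2,|y|)$. Both $G$ and $yG(y)$ are Lipschitz.*

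*(c) $|G(y+z)-G(y)-zG'(y)|\le Cz^2/(1+y^2)$.*

*(d) $0\le|a|-aG(y)\le C\min\{1+|a-y|,\ (1+|a-y|^2)/(1+|a|)\}$.*

*Proof.* The identity in (a) follows from the Gaussian characteristic function. The function $g_v'/2$ is the inverse Fourier transform of $k(\omega)e^{v\omega^2/2}$. Three integrations by parts give $|g_v'(y)|\le Ce^{c_0^2v}(1+|y|)^{-3}$. Since $g_v$ is odd and $\int g_v'=2$, (a) follows.

Part (b) holds because $G'/2$ is an even Schwartz probability density that is positive at zero.

For (c), use Taylor's theorem when $|y|\le1$ or $|z|\le|y|/2$. Otherwise bound the three terms separately.

For (d), if $|y|>|a-y|$, then $a$ and $y$ have the same sign and $|a|\le2|y|$, so (a) gives the bound $C/(1+|a|)$. Otherwise $|a|\le2|a-y|$, and the bound $2|a|$ suffices. ∎

**Lemma 2.** *The following holds with probability $1-O(n^{-2})$ over the first fold. Given both folds, the residual for every variable $j$ has the form*
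$$r=f(x)+\xi+\varepsilon,\qquad f=f_j+a_0,\tag{5}$$
*where $x,\xi,\varepsilon$ are independent, $\mathbf E\xi=0$ and $|\xi|\le C_\delta n^{-1/10}$. The constant $a_0$ is common to all $j$. For $z\ge1$ it satisfies $|a_0|\le C_\delta\sqrt{z/n}$ with probability at least $1-2e^{-z}$ over the second fold.*

*Proof.* Given one covariate, the remaining terms of $y$ are independent of it and sub-Gaussian with variance proxy $Cs$. Each histogram has bias at most $Cn^{-1/3}$. Since $\log(p+q)\le n^{1/6}$, Chernoff and union bounds show that all centred fits have sup error at most $e_n$.

Thresholding then removes every zero component and leaves error at most $2e_n$ in each other one. The errors are centred, and their sup norms sum to at most $4se_n\le C_\delta n^{-1/10}$. Finally, $a_0$ is an average of $\lceil\delta n\rceil$ independent centred variables with bounded sub-Gaussian norm. ∎

Write $\Omega^2=\lambda^2D/n$. Call $(D,\lambda)$ *admissible* if $1\le\Omega^2\le\log n$, $\lambda\le D^\beta$ and $D\le n^{1/4}$. These conditions imply $D\ge n^{1/(2\beta+1)}$ and $\lambda\le\sqrt n$.

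All cells of all variables contain $2m$ observations except with probability $O(n^{-2})$. We may therefore analyse (3) on an infinitely extended main sample. For a given variable, the batches are then independent.

**Lemma 3.** *In (5), suppose $|a_0|\le1$ and $(D,\lambda)$ is admissible. Then*
$$\mathbf E\hat\Pi_j\le\|f\|_1,\qquad\Big|\mathbf E\hat\Pi_j-\int fG(\lambda Pf)\Big|\le n^{-1/(4\beta+1)}\min(\|f\|_1,\lambda^{-1}).\tag{6}$$
*For $z\geq1$, with probability at least $1-2e^{-z}$,*
$$|\hat\Pi_j-\mathbf E\hat\Pi_j|\le Ce^{\Omega^2/4}\sqrt{z/n}.\tag{7}$$

*Proof.* Put $y=\lambda Pf(x)$. Integrating out the second batch, and then the Gaussian noise of the first, gives
$$\mathbf E\hat\Pi_j=\int f(x)\,\mathbf EG(y+\zeta_x)\,dx,\qquad\zeta_x=\frac\lambda m\sum_i\{f(x_i)+\xi_i\}K(x,x_i)-y.$$
Since $|G|\le1$, the first claim follows.

The variable $\zeta_x$ is centred, and $|f|\le|y|/\lambda+C/D$ on the cell of $x$. Hence
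$$\operatorname{Var}\zeta_x\le Cy^2D/n+\epsilon_n,\qquad\epsilon_n=C_\delta\Omega^2(D^{-2}+n^{-1/5}).$$
By Lemma 1(c), the difference in (6) is at most
$$C\frac Dn\|f\|_1+C\epsilon_n\int\frac{|f|}{1+y^2}.$$
The last integral is at most $\min(\|f\|_1,\lambda^{-1}+\|f-Pf\|_1)$, and $\|f-Pf\|_1\le C/\lambda$. Also $D/n\le n^{-1/4}/\lambda$ and $\epsilon_n=o(n^{-1/(4\beta+1)})$. This proves (6).

For (7), put $A=e^{\Omega^2/4}$. Since $v(x)\le5\beta^4\Omega^2$, Lemma 1(a) gives $|g_v|\le CA$ and
$$\big|fg_v(\lambda\hat f)-|f|\big|\le CA\big(\lambda^{-1}+|f-\hat f|\big).\tag{8}$$
Write $\hat\Pi_j=D^{-1}\sum_dT_d$, where $T_d$ is the average over the second batch of cell $d$. Given the first batch, $T_d$ has mean $D\int_dfg_v(\lambda\hat f)$ and centred sub-Gaussian norm at most $CA/\sqrt m$. At each $x$, the variable $\hat f(x)-Pf(x)$ has sub-Gaussian norm at most $C/\sqrt m$.

By (8), $T_d-\mathbf ET_d$ therefore has sub-Gaussian norm at most $CA(\sqrt{D/n}+b_d)$, where $b_d=D\int_d|f-Pf|$. The $T_d$ are independent, and $D^{-1}\sum b_d^2\le CD^{-2\beta}\le CD/n$. This gives (7). ∎

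### B. Upper bound in Theorem 1

The claimed order is that of $\psi(0,\log(ep))+\psi(t,\log(es))$.

For $1\le\ell\le\log(ep)$, the quantities in (4) satisfy $u\le r_n$, $1\le L\le(\log n)/(2\beta+1)$ and $\psi\ge n^{-2\beta/(4\beta+1)}$. Since $(u/\psi)^{4\beta+1}=u^{2\beta+1}(nL)^\beta$, we also have
$$n^{-1/(8\beta+2)}\le u/\psi\le1,\qquad cu\le\lambda\psi^2\le u.\tag{9}$$
Thus the tuning is admissible, with $\Omega^2=L$.

By Lemma 2, $|a_0|\le C/\sqrt n\le Cu$ outside an event of probability $\tau/4+o(1)$. By (7), $|\hat\Pi_j-\mathbf E\hat\Pi_j|\le Cu$ except with probability $\tau e^{-\ell}/4$. For large $C_*$, the first part of (6) shows that a variable with $\Pi_j\le t$ passes with conditional probability at most $\tau e^{-\ell}/4$.

For power, it suffices to show that $\|f\|_1\ge t+C_1\psi$ implies $\mathbf E\hat\Pi_j\ge t+2C_*u$ when $C_1$ is large.

*Case $t\ge r_n$.* Assumption 2 gives $L\asymp\log n$, so $u\asymp\psi\asymp1/\lambda$. Lemma 1(d) and (6) give $\mathbf E\hat\Pi_j\ge\|f\|_1-C/\lambda$, which suffices.

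*Case $t<r_n$.* Here $t\le u$. Put $Q=\int Pf\,G(\lambda Pf)$. We have $\|Pf\|_1\ge\|f\|_1/2\ge\psi$ and $\lambda\psi\le1$. Lemma 1(b) and Jensen's inequality for $\sqrt{1+y^2}-1\asymp\min(y^2,|y|)$ give $Q\ge c\lambda\psi\|f\|_1$. By Cauchy–Schwarz,
$$\Big|\int(f-Pf)G(\lambda Pf)\Big|\le C\psi\sqrt{\lambda Q}\le Q/2+C\lambda\psi^2.$$
By (9), the error in (6) is $o(\lambda\psi)\|f\|_1$. Hence $\mathbf E\hat\Pi_j\ge(cC_1-C)u$, which suffices.

Finally, take a union bound over at most $p$ zero components in step 2, and over at most $s$ nonzero null components in step 3. The probability of any false selection is at most $3\tau/4+o(1)$. The same bound holds for missing a given variable above the margin. ∎

### C. A reduction for lower bounds

Fix an orthonormal vector $\phi=(\phi_1,\dots,\phi_m)$ of functions in $H_0^\beta$, extended by zero. Given $h\ge n^{-1/4}$, $D\le1/h$ and a deterministic $v_0\in H_0^\beta$, let $\Lambda_i$ be the law of
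$$v(x)=v_0(x)+\lambda^{-1}\sum_{d=0}^{D-1}\theta_d^\top\phi(x/h-d),\qquad\theta_d\overset{\text{iid}}\sim\pi_i,\quad i=0,1.\tag{10}$$
We use $f=v-\int v$ as a component and add $\int v$ to the intercept. If $J(v)\le1$, then $|v'|\le1$, so $f\in\mathcal W$.

In the lower bounds, set $\Omega^2=(1-\delta')\lambda^2/(nh)$ for a fixed $\delta'\in(0,1)$. Let $\chi^2$ be the chi-square divergence of $\pi_1*N(0,\Omega^2I)$ from $\pi_0*N(0,\Omega^2I)$.

**Lemma 4.** *Let $M\le s$, or let $M\le p$ and $\Lambda_0=\delta_0$. Suppose that*

- *under $\Lambda_0$, $f\in\mathcal W$ and $\|f\|_1\le t$ with probability $1-o(1/M)$;*
- *under $\Lambda_1$, $f\in\mathcal W$ and $\|f\|_1>t+\rho$ with probability $1-o(1)$;*
- *$D\chi^2\le c_\tau\log(eM)$, where $c_\tau=(1-4\tau)^2/(2e)$.*

*Then $\rho^*(t)\ge\rho$. Separately, if $D\chi^2\to0$, changing the prior of one component from $\Lambda_0$ to $\Lambda_1$ changes the law of the data by $o(1)$ in total variation.*

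*Proof.* Under $Q_0$, draw $M$ components independently from $\Lambda_0$ and set all other effects to zero. Under $Q_j$, draw the $j$th from $\Lambda_1$ instead.

Condition on the design and on the other components. By Bernstein's inequality, with probability $1-o(1)$ every $\theta_d$ has information matrix at most $\Omega^{-2}I$. The observations are then a randomization of the vectors $\theta_d+N(0,\Omega^2I)$. So the conditional chi-square divergence is at most $e^{D\chi^2}-1$. This proves the last claim. Under the third condition, this bound is at most $ec_\tau M$.

Suppose a rule attains margin $\rho$, and let $A_j=\{\hat{\mathcal S}=\{j\}\}$. FDR control gives $Q_0(\hat{\mathcal S}\ne\emptyset)\le\tau+o(1)$. Hence some $j$ has $Q_0(A_j)\le(\tau+o(1))/M$.

With one true signal, any false selection makes the false discovery proportion at least $1/2$. Thus $Q_j(A_j)\ge1-3\tau-o(1)$. Cauchy–Schwarz now yields
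$$1-4\tau-o(1)\le\sqrt{ec_\tau M\,Q_0(A_j)}\le(1-4\tau)/\sqrt2,$$
a contradiction. ∎

### D. Lower bound in Theorem 1

**Lemma 5.** *For $\Omega\ge1$ and $0<w\le c$, there are laws $\pi_0,\pi_1$ on $\mathbb R$ such that*
$$\mathbf E_0|\theta|\le Cw,\qquad\mathbf E_1|\theta|\ge\sqrt w/2,\qquad\chi^2\le Cw^2e^{-c\Omega^2},$$
*and $\mathbf E_i|\theta|^l\le C_lw$ for every $l\ge2$.*

*Proof.* Choose a real even Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$. Put
$$\kappa_\Omega(x)=\kappa(x)e^{-4x^2/\Omega^2},\qquad\Delta=\tfrac12(\delta_{\sqrt w}+\delta_{-\sqrt w})-\delta_0,\qquad U(x)=\sup_{|z|\le1}|\kappa_\Omega''(x+z)|.$$
Then $|\Delta*\kappa_\Omega|\le wU$, and each absolute moment of $U$ is bounded uniformly in $\Omega$. Define
$$\pi_0=(1-w\|U\|_1)\delta_0+wU\,dx,\qquad\pi_1=\pi_0+\tfrac12(\Delta-\Delta*\kappa_\Omega).$$
When $w\|U\|_1\le1/2$, these are probability laws with the stated moments.

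Let $\gamma$ be the $N(0,\Omega^2)$ density and $H=(\pi_1-\pi_0)*\gamma$. Since $\hat\kappa_\Omega(\omega)=\mathbf E\hat\kappa(\omega+\sqrt8Z/\Omega)$, we have $|1-\hat\kappa_\Omega|\le Ce^{-c\Omega^2}$ on $[-1/2,1/2]$. Fourier inversion gives
$$\|H\|_\infty\le Cw\int\omega^2|1-\hat\kappa_\Omega(\omega)|e^{-\Omega^2\omega^2/2}d\omega\le Cwe^{-c\Omega^2}.$$

Next, $|\gamma''(y)|\le Ce^{-0.49y^2/\Omega^2}$ and $4x^2+0.49(y-x)^2\ge0.43y^2$. Taylor's theorem applied to $2H=\Delta*(\gamma-\kappa_\Omega*\gamma)$ therefore gives $|H(y)|\le Cwe^{-0.4y^2/\Omega^2}$. As $\pi_0*\gamma\ge\gamma/2$,
$$\chi^2\le2\|H\|_\infty^{1/2}\int|H|^{3/2}/\gamma\le Cw^2\Omega^2e^{-c\Omega^2}.$$
Decreasing $c$ absorbs the factor $\Omega^2$. ∎

In (10), take a single function $\phi$ with integral zero. Set $D=\lceil\psi^{-1/\beta}\rceil$, $h=1/(2D)$ and $\delta'=1/2$, so that $\lambda^2=n\Omega^2/D$.

*The threshold term.* Let $M=s$ and $\ell=\log(es)$, and suppose $t\ge\sqrt{\ell/n}$. Then $u\le t$. Apply Lemma 5 with $\Omega^2=C_0L$ and $w=c_1\lambda u$, choosing first $C_0$ large and then $c_1$ small. As in (9), $u/\lambda\asymp\psi^2$ and $w\le Cc_1$. Moreover,
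$$D\chi^2\le Cc_1^2nu^2\Omega^2e^{-c\Omega^2}\le Cc_1^2\ell\le c_\tau\ell.$$

Since $Dw\ge cc_1\sqrt D$ grows polynomially in $n$, Rosenthal's inequality shows that the averages of $|\theta_d|$ and $\theta_d^2$ are within $w$ of their means with probability $1-O(n^{-2})$.

Put $b=\|\phi\|_1/(2\lambda)$. Let $v_0$ be the multiple of $\phi(2x-1)$ with
$$\|v_0\|_1=t-b(\mathbf E_0|\theta|+w).$$
The right side is at least $t-Cc_1u\ge0$. On the preceding event,
$$J(v)\le Ct_0^2+CD^{2\beta}w/\lambda^2\le Ct_0^2+Cc_1\le1.$$
On that event, $\|v\|_1\le t$ under $\Lambda_0$, and $\|v\|_1>t+b\sqrt w/4$ under $\Lambda_1$. Since $b\sqrt w\asymp\sqrt{c_1}\psi$, Lemma 4 gives $\rho^*(t)\ge c\psi(t,\log(es))$.

*The dimension term.* Let $M=p$, $\ell=\log(ep)$ and $\psi=\psi_0:=\psi(0,\ell)$. Take $\Omega=1$, $v_0=0$, $\pi_0=\delta_0$, and $\pi_1$ uniform on $\pm\sqrt w$, where $w^2=c_1\ell/D$. Then
$$\chi^2=\cosh w-1\le w^2,\qquad J(v)\le C\sqrt{c_1}.$$
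Under $\Lambda_1$, $\|v\|_1>2c_2\psi_0$ for a constant $c_2>0$. Lemma 4 gives $\rho^*(t)\ge c_2\psi_0$ for $t\le c_2\psi_0$.

It remains to cover the other values of $t$. Assumption 2 gives $\sqrt{\log(ep)/n}\ll\psi_0\ll r_n$. If $t>c_2\psi_0$, the threshold bound applies and, by (9), is at least $c(t\wedge r_n)\ge c\psi_0$. If $t<\sqrt{\log(es)/n}$, then $\psi(t,\log(es))\le\psi_0$ and the dimension bound applies. This completes Theorem 1. ∎

### E. Lower bound in Theorem 2

Take a matched pair whose ratio in (2) is positive, and write it in orthonormal coordinates $\theta\in\mathbb R^m$. We make three modifications, each changing the ratio arbitrarily little.

1. Multiply both laws by $V(\theta/a)$, where $V\ge0$ is Schwartz, $V(0)=1$, $\hat V$ is supported in the unit ball, and $a$ is large. The Fourier transforms still agree on the ball of radius $1-1/a$. Normalize, and replace $\theta$ by $(1-1/a)\theta$. The pair is matched and has all moments. Its ratio converges as $a\to\infty$, by dominated convergence.
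2. Symmetrize both laws under $\theta\mapsto-\theta$.
3. Mix both, with the same small weight, with the density proportional to $(1+|\theta|)^{-m-3}$. This density has finite second moments.

The difference $\nu=\pi_1-\pi_0$ now has all moments, and $\hat\nu$ vanishes on the unit ball. Let $\gamma$ be the $N(0,\Omega^2I)$ density, with $\Omega\ge1$. In this section constants may depend on the pair. We have $\pi_0*\gamma(y)\ge c\,\Omega^{-m}(1+|y|)^{-m-3}$, so Plancherel's theorem gives
$$\chi^2\le C\Omega^m\sum_{|l|\le m+3}\int_{|\omega|\ge1}\Big|\partial^l\big(\hat\nu(\omega)e^{-\Omega^2|\omega|^2/2}\big)\Big|^2d\omega\le C\Omega^Ce^{-\Omega^2}.$$

Let $\Gamma$ be the numerator in (2) for this pair, and let $J_0=\mathbf E_0J=\mathbf E_1J$. In (10), take $\delta'=\delta$ and
$$h^{2\beta+1}=\frac{1-\delta}{1+\delta}\cdot\frac{(2\beta+1)J_0}{n\log n},\qquad\lambda=\sqrt{J_0}\,h^{-\beta},\qquad D=\lfloor(1-\delta)/h\rfloor.$$
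Then $\Omega^2=(1+\delta)(\log n)/(2\beta+1)$, so $D\chi^2\to0$.

By the law of large numbers, under either prior $J(v-v_0)\to1-\delta$ in probability. By symmetry, $\int(v-v_0)=o_P(r_n)$. Also $\|v-v_0\|_1=m_i+o_P(r_n)$ under $\Lambda_i$, where $m_i=O(r_n)$ and
$$m_1-m_0=Dh\Gamma/\lambda=(1-O(\delta))\,\Gamma J_0^{-1/(4\beta+2)}r_n.$$

Let $v_0$ be a multiple of a fixed smooth bump on $[1-\delta,1]$ with integral zero, scaled so that $\|v_0\|_1=t_n-m_0-\delta r_n$. This is possible because $t_n/r_n\to\infty$. Also $J(v_0)\le C_\delta t_n^2\to0$.

Lemma 4 with $M=1$ gives $\rho^*(t_n)\ge m_1-m_0-2\delta r_n$. Letting $\delta\to0$ and varying the pair proves
$$\liminf\rho^*(t_n)/r_n\ge B_\beta.$$
In particular, $B_\beta<\infty$ by Theorem 1. ∎

### F. Optimal band-limited approximation

In this section $P$ acts on unit cells, $J_I$ is the energy of $f$ on an interval $I$, and
$$R_f=|f|-fG(Pf).$$

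For an integer $T$, take the $L^2[0,T]$-orthonormal eigenfunctions of the form $J$ on $H^\beta[0,T]$ with eigenvalue at most $\delta^{-2}$. Their span contains the constants. Let $\theta$ be the coefficient vector of $f$ and $f_\theta$ the corresponding projection. Then
$$J(f_\theta)\le J(f),\qquad\|f-f_\theta\|_2^2\le\delta^2J(f).\tag{11}$$
There are at most $C_\delta T$ such eigenfunctions. Indeed, by the approximation bound in the Preliminaries, no nonzero function in their span is orthogonal to all piecewise polynomials on a sufficiently fine mesh depending only on $\delta$.

For a block $I$ of length $T$, let $\theta_I$ be the coefficient vector in the translated basis.

**Proposition 1.** *For each $\delta$ there are a finite set $\mathcal T$ of powers of two and real functions*
$$F_T(\theta)=\int_{|\omega|\le1+\delta}e^{i\omega^\top\theta}\varphi_T(\omega)\,d\omega,\qquad T\in\mathcal T,$$
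*with bounded $\varphi_T$, having the following property. If $N$ is a multiple of $\max\mathcal T$ and $f\in H^\beta[0,N]$ has $J(f)\le N$, then*
$$\Big|\int_0^NR_f-\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\sum_{|I|=T}F_T(\theta_I)\Big|\le\Big(\frac{B_\beta}2+C\sqrt\delta\Big)N.$$
*The inner sum runs over the partition of $[0,N]$ into blocks of length $T$.*

*Proof.* **Step 1: duality on one block.** Let $\sigma$ be a fixed smooth cutoff rescaled to $[0,T]$. It takes values in $[0,1]$, has support in $(0,T)$, and equals one on $[\delta T,(1-\delta)T]$. Leibniz's rule and interpolation of intermediate derivatives give
$$J(\sigma f)\le(1+\delta)J(f)+C_\delta T^{-2\beta}\|f\|_2^2.$$
With $\alpha=1/(4\beta+2)$ and $C_\delta$ large enough, put $\Phi(\theta)=\|\sigma f_\theta\|_1$ and
$$\Psi(\theta)=\tfrac12B_\beta\{(1-\alpha)T+\alpha(1+\delta)J(f_\theta)\}+\delta T+C_\delta T^{-2\beta}|\theta|^2.$$

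Consider two laws of $\theta$ with finite second moments whose characteristic functions agree on the unit ball. The map $\theta\mapsto\sqrt T(\sigma f_\theta)(T\,\cdot)$ is a linear contraction into $L^2[0,1]$ with range in $H_0^\beta$. It therefore sends them to a matched pair. By (2) and the weighted arithmetic–geometric mean inequality,
$$|\mathbf E_1\Phi-\mathbf E_0\Phi|\le B_\beta T^{1-\alpha}\{\mathbf E_0J(\sigma f_\theta)\}^\alpha\le\mathbf E_0\Psi+\mathbf E_1\Psi.\tag{12}$$

Work in the space of continuous functions of $\theta$ vanishing at infinity. Consider the subspace of functions $S/\Psi$, where $S$ is a real trigonometric polynomial with frequencies in the unit ball. Suppose a signed measure $\nu$ of total variation one annihilates this subspace. Then the positive and negative parts of $\nu/\Psi$ have equal mass, finite second moments, and equal Fourier transforms on the unit ball.

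Applying (12) to their normalizations gives $|\int(\Phi/\Psi)\,d\nu|\le1$. By the Hahn–Banach theorem, some such $S$ satisfies $|\Phi-S|\le(1+\delta)\Psi$ everywhere.

Put $H(\theta)=S(\theta)-\int\sigma f_\theta G(Pf_\theta)$. Then $|H-\int\sigma R_{f_\theta}|\le(1+\delta)\Psi$. Lemma 1(d) gives
$$\int(1-\sigma)R_f\le C\sqrt\delta\,(T+J(f)).$$
Write $R_f=|f|-Pf\,G(Pf)-(f-Pf)G(Pf)$. Lemma 1(b) and (11) give
$$\int|R_f-R_{f_\theta}|\le C\|f-f_\theta\|_2\big(\sqrt T+\|f-Pf\|_2\big)\le C\delta(T+J(f)).$$
Consequently, on every block of length $T$,
$$\Big|\int_IR_f-H(\theta_I)\Big|\le(1+\delta)\Psi(\theta_I)+C\sqrt\delta\,(T+J_I).\tag{13}$$

**Step 2: a window.** Let $a^2=\epsilon T^{2\beta+1}$ and $W(\theta)=\prod_l\operatorname{sinc}^4(\theta_l/a)$. Since $\operatorname{sinc}^4x\le(1+cx^2)^{-1}$,
$$0\le W\le1,\qquad W|\theta|^2\le Ca^2,\qquad1-W\le C|\theta|^2/a^2.$$
Choose $\epsilon=\epsilon(\delta)$ so small that $W$ times the last term of $\Psi$ is at most $\delta T$. Define $F_T=WH$.

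The spectrum of $W$ lies in a ball of radius $C_\delta T^{-\beta}$. This is at most $\delta$ when $T\ge T_0(\delta)$. The spectrum of $H$ lies in the unit ball, because $G$ has spectrum in $[-c_0,c_0]$, $|Pf_\theta(x)|\le\beta|\theta|$, and multiplication by a linear function does not enlarge a spectrum. Since $H$ grows at most linearly, $F_T$ is integrable. It therefore has the required representation.

By (13),
$$\Big|\int_IR_f-F_T(\theta_I)\Big|\le\tfrac12B_\beta\{(1-\alpha)T+\alpha J_I\}+C\sqrt\delta\,(T+J_I)+(1-W(\theta_I))\int_IR_f.\tag{14}$$
Summed over the blocks, the first two terms give the claimed bound. It remains to control the third.

**Step 3: averaging over block lengths.** Call a unit cell $E$ *low* if $|f|\le1/\delta$ on a subset of $E$ of measure at least $\delta$. If $E$ is not low, Lemma 1(d) gives $\int_ER_f\le C\delta(1+J_E)$. So a block with no low cell contributes at most $C\delta(T+J_I)$ to the third term. If there are no low cells, we are done.

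Otherwise let $d(x)$ be the distance from $x$ to the union of the low cells. On a block containing a low cell we have $d\le T$. There, Lemma 1(d), Young's inequality and $|\theta_I|^2\le\int_If^2$ give
$$(1-W)\int_IR_f\le C(1-W)\sqrt{T(T+J_I)}\le\delta(T+J_I)+C_\delta T^{-2\beta}\int_If^2\mathbf 1_{\{d\le T\}}.\tag{15}$$

On a low cell $E$, the polynomial $Pf$ is bounded by $1/\delta+C\sqrt{J_E}$ on a set of measure $\delta$. Remez's inequality and interpolation then bound $f,\dots,f^{(\beta-1)}$ on $E$ by $C_\delta(1+\sqrt{J_E})$. If $x$ lies outside the low cells and its nearest point in them is $x_0\in E$, Taylor's formula gives
$$\frac{|f(x)|}{(1+d(x))^\beta}\le\frac{C_\delta(1+\sqrt{J_E})}{1+d(x)}+\frac1{d(x)}\Big|\int_{x_0}^x|f^{(\beta)}|\Big|.$$
The points assigned to different endpoints $x_0$ form intervals with disjoint interiors. Apply Hardy's inequality $\int(x^{-1}\int_0^xg)^2\le4\int g^2$ on each interval, and add the low cells themselves. This yields
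$$\int_0^N\frac{f^2}{(1+d)^{2\beta}}\le C_\delta N.$$

Over powers of two, $\sum_TT^{-2\beta}\mathbf 1_{\{d\le T\}}\le C(1+d)^{-2\beta}$. Hence the last terms of (15), summed over all blocks and all lengths, total at most $C_\delta N$. This bound does not depend on $|\mathcal T|$.

Choose $\mathcal T$ to consist of at least $C_\delta/\delta$ powers of two exceeding $T_0$. Averaging (14) over $\mathcal T$ completes the proof. ∎

### G. Upper bound in Theorem 2 and proof of Corollary 1

Choose a multiple $N$ of $\max\mathcal T$ with
$$\Omega^2:=N^{2\beta+1}/n\sim(1-6\delta)\frac{\log n}{2\beta+1}.$$
Set $D=N$ and $\lambda=N^\beta$. This tuning is admissible, and $1/\lambda=(1+O(\delta))r_n$.

Fix $j$, and apply Lemmas 2 and 3 with $z=2\log n$. Note that $e^{\Omega^2/4}\le N^{1/4}$ and $r_n\asymp\sqrt{N/(n\log n)}$. With probability $1-O(n^{-2})$,
$$a_0=o(r_n),\qquad\hat\Pi_j=\int fG(\lambda Pf)+o(r_n).\tag{16}$$
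The rescaled function $f^\circ(x)=\lambda f(x/N)$ satisfies $J(f^\circ)\le N$ and
$$\|f\|_1-\int fG(\lambda Pf)=\frac1{\lambda N}\int_0^NR_{f^\circ}.\tag{17}$$
We estimate the approximation to (17) supplied by Proposition 1.

Let $n_1\sim(1-2\delta)n$ be the main sample size, and let $\phi_I$ be the basis vector of block $I$, extended by zero. Define
$$\hat\theta_I=\frac{\lambda N}{n_1}\sum_ir_i\phi_I(Nx_i),\qquad\Sigma_I=\Big(\frac{\lambda N}{n_1}\Big)^2\sum_i\phi_I(Nx_i)\phi_I(Nx_i)^\top,$$
$$\hat F_I=\int_{|\omega|\le1+\delta}\exp\big(i\omega^\top\hat\theta_I+\tfrac12\omega^\top\Sigma_I\omega\big)\varphi_T(\omega)\,d\omega.$$
Given the folds and all covariates, $\hat\theta_I$ is Gaussian with covariance $\Sigma_I$ and some mean $\bar\theta_I$. Thus $\hat F_I$ has conditional mean $F_T(\bar\theta_I)$. For each $T$, the blocks are conditionally independent.

By Bernstein's inequality, with probability $1-O(n^{-2})$ all blocks satisfy
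$$\|\Sigma_I\|\le\frac{(1+o(1))\Omega^2}{1-2\delta},\qquad|\bar\theta_I-\theta_I|\le C_\delta(\log n)\Big(\sup_{Nx\in I}|f(x)|+n^{-1/10}\Big).$$
The supremum is at most $C_\delta(|\theta_I|/\lambda+1/N)$, because $f$ is Lipschitz and the basis spans the constants. So $|\bar\theta_I-\theta_I|\le o(1)(1+|\theta_I|)$. Each $F_T$ is continuous and vanishes at infinity. Therefore $F_T(\bar\theta_I)-F_T(\theta_I)=o(1)$, uniformly over blocks and over $\Theta$.

On the same event,
$$|\hat F_I|\le C_\delta e^{(1+\delta)^2\|\Sigma_I\|/2}\le C_\delta N^{(1-\delta)/2}.$$
Hoeffding's inequality gives $\sum_{|I|=T}\{\hat F_I-F_T(\bar\theta_I)\}=o(N)$ for all $T\in\mathcal T$, with probability $1-O(n^{-2})$. Define
$$\hat\Pi_j^+=\hat\Pi_j+\frac1{\lambda N|\mathcal T|}\sum_{T\in\mathcal T}\sum_{|I|=T}\hat F_I.$$
Proposition 1, (16) and (17) show that, uniformly over $\Theta$,
$$|\hat\Pi_j^+-\Pi_j|\le\Big(\frac{B_\beta}2+C\sqrt\delta\Big)r_n=:b_n\quad\text{with probability }1-O(n^{-2}).\tag{18}$$

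Select the variables that pass $\mathrm{Test}(0,\log(ep))$ and have $\hat\Pi_j^+>t_n+b_n$. Section B controls false selections among the zero components. A union bound in (18) controls them among the at most $s$ nonzero components.

A variable with $\Pi_j>t_n+2b_n$ passes both steps with probability at least $1-\tau$, because $\psi(0,\log(ep))=o(r_n)$. Hence $\rho^*(t_n)\le2b_n$. Letting $\delta\to0$ gives
$$\limsup\rho^*(t_n)/r_n\le B_\beta.$$
Theorem 1 now implies $B_\beta>0$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Clip $\hat\Pi_1^+$ to $[0,1]$. Since $n^{-2}=o(r_n^2)$, (18) gives the upper bound on the risk. Comparing $\hat\Pi_1^+$ with $\hat\Pi_2^+$ gives the upper bound for ranking.

For the lower bounds, use the priors of Section E with $v_0=0$. They give $f\in\mathcal W$ with probability $1-o(1)$, and $\|f\|_1=m_i+o_P(r_n)$. By Lemma 4, the two data laws are $o(1)$ apart in total variation. Every estimator therefore has worst-case squared risk at least $(1-o(1))(m_1-m_0)^2/4$.

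Finally, place the priors $\Lambda_0\otimes\Lambda_1$ and $\Lambda_1\otimes\Lambda_0$ on $(f_1,f_2)$. Both data laws are within $o(1)$ of the law under $\Lambda_0\otimes\Lambda_0$. The two priors order the components oppositely, with separation $m_1-m_0+o_P(r_n)$. Any ranking rule thus errs with probability at least $1/2-o(1)$ under one of them. Since $(m_1-m_0)/r_n$ can be made arbitrarily close to $B_\beta$, both claims follow. ∎
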